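# How Much of the Spectrum Can a Coarse Graph Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph coarsening shrinks a graph by merging nodes, and the full spectral distance of Jin, Loukas and JaJa measures the resulting change in the normalized Laplacian spectrum. Known bounds on this distance are informative when the graph contains groups of similar nodes. We ask what can be guaranteed for every graph. We show that, in the worst case, the best coarsening from $N$ to $n$ nodes retains a fraction $\Theta((n/N)^{3/2})$ of the spectrum, in the sense defined by this distance. For every fixed ratio $r=n/N$ we determine the fraction asymptotically within a factor $1.103$. For graphs with comparable degrees we find the exact leading term $\frac{8}{3\pi}r^{3/2}$ as $r\to0$. The guarantees come with polynomial-time algorithms. The main tool is a resolvent martingale that finds a principal submatrix of large nuclear norm in any symmetric matrix.

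## 1 INTRODUCTION

Large graphs are often replaced by coarse versions before they are analyzed, and the replacement is commonly judged by its eigenvalues. Most criteria use only a few of them. Jin et al. (2020) introduced one that uses all: lift the coarse graph back to the original nodes and take the $\ell_1$ distance between the two spectra. Their bounds on this distance require merged nodes to have similar edge weights or similar spectral embeddings.

A general graph has no such nodes. Collapsing it to a single node discards all spectral information and gives the largest possible distance. *What fraction of that loss can always be avoided by using $n$ supernodes?*

The coarse graph has a fraction $r=n/N$ of the eigenvalues, so one might hope for $r$. Averaging over node subsets guarantees about $r^2$. The answer is of order $r^{3/2}$.

Our results are the following:

- We determine the worst-case fraction up to a constant factor for all $3\le n\le N$.
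- For every fixed $r$ we give explicit asymptotic bounds that differ by less than $10.3\%$. Halving a large graph can always retain $30.0\%$ of its spectrum, and for some graphs it retains at most $1/\pi+o(1)\approx31.8\%$.
- For graphs of bounded degree ratio we prove that the sharp constant as $r\to0$ is $8/(3\pi)$.
- We give algorithms that attain the lower bounds.

## 2 RELATED WORK

Loukas and Vandergheynst (2018) and Loukas (2019) give coarsening guarantees on a prescribed eigenspace. Chen et al. (2023) relate a variant of the spectral distance to kernel $k$-means. These bounds, like those of Jin et al., are expressed through quantities that depend on the graph or the partition. To our knowledge, the worst-case optimum of the full spectral distance has not been studied.

The closest unconditional results concern graph energy, the nuclear norm of the adjacency matrix. Espinal and Rada (2024) treated the deletion of one node. Ye (2026) showed that the induced subgraphs on $k$ nodes carry on average at least a fraction $k(k-1)/(N(N-1))$ of the energy. Kumar and Sharma (2026) extend the one-node inequality to other graph matrices. A perfect matching shows that the quadratic rate is optimal for the average subgraph. Theorem 5.1 improves the exponent to $3/2$ for the best subgraph.

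Submatrix selection is also the subject of restricted invertibility and paving (Bourgain and Tzafriri, 1987; Marcus et al., 2015). These theorems control extreme eigenvalues. In particular, Ravichandran (2016) bounds the top eigenvalue of a principal submatrix by the edge of the limiting law that we use in Appendix D.

Our first algorithm borrows rank-one resolvent updates from the barrier method (Batson et al., 2012) and from sequential sampling of determinantal processes (Poulson, 2020). Requiring the updates to have mean zero is the idea behind the coherent potential approximation (Soven, 1967). The additional ingredient here is an adaptive diagonal shift, which makes that requirement exact for every symmetric matrix.

## 3 PRELIMINARIES

A graph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$ is given by a symmetric nonnegative matrix $W$ with positive row sums $d(i)$. Loops are allowed, since coarsening creates them. Let $D$ be the degree matrix and $A=D^{-1/2}WD^{-1/2}$. The normalized Laplacian $I-A$ has eigenvalues $0=\lambda(1)\le\dots\le\lambda(N)$.

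We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and $X_S$ for a principal submatrix. Expressions such as $|X|$ and $\min(X,1)$ act on eigenvalues.

### 3.1 Graph Coarsening

A partition of $\mathcal V$ into nonempty sets $\mathcal S_1,\dots,\mathcal S_n$ defines the coarse graph $\mathcal G_c$ with weights
$$W_c(p,q)=\sum_{i\in\mathcal S_p,\,j\in\mathcal S_q}W(i,j).$$
As in Jin et al., the parts need not be connected.

For $T\subseteq\mathcal V$, let $c_T$ be the nonnegative unit vector supported on $T$ with entries proportional to $\sqrt{d(i)}$. If $C$ has rows $c_{\mathcal S_p}^\top$, then $CC^\top=I$ and $A_c=CAC^\top$. We remove the trivial eigenvalue by setting
$$B=A-c_{\mathcal V}c_{\mathcal V}^\top .$$
The corresponding matrix of $\mathcal G_c$ is $B_c=CBC^\top$.

### 3.2 Graph Lifting

The lifted graph gives weight $W_c(p,q)/(|\mathcal S_p||\mathcal S_q|)$ to every pair in $\mathcal S_p\times\mathcal S_q$. Its sorted spectrum $\lambda_l$ consists of the spectrum of $\mathcal G_c$ and $N-n$ copies of $1$ (Jin et al., 2020, Property 4.2). The full spectral distance is
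$$SD_{\rm full}(\mathcal G,\mathcal G_c)=\sum_{i=1}^N|\lambda(i)-\lambda_l(i)|.$$

## 4 RETAINED SPECTRUM

We first turn the distance into a retained fraction, and then determine its worst case.

### 4.1 The Energy of a Coarse Graph

Define the energy
$$E(\mathcal G)=\sum_{i\ge2}|1-\lambda(i)|=\|B\|_*.$$
This is the normalized Laplacian energy (Cavers et al., 2010) without its trivial term. It equals the distance from $\mathcal G$ to its one-node coarsening.

**Property 4.1 (Energy loss).** *Every coarsening satisfies $SD_{\rm full}(\mathcal G,\mathcal G_c)=E(\mathcal G)-E(\mathcal G_c)$.*

This is a direct consequence of interlacing (Appendix A).

**Definition 4.2.** The *guaranteed retention* $\rho(N,n)$ is the largest $\rho$ such that every graph on $N$ nodes has a coarsening on $n$ nodes with $E(\mathcal G_c)\ge\rho E(\mathcal G)$, or equivalently
$$SD_{\rm full}(\mathcal G,\mathcal G_c)\le(1-\rho)E(\mathcal G).$$
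Restricting to graphs with $\max_i d(i)\le\Delta\min_i d(i)$ defines $\rho_\Delta(N,n)$. Thus $\rho\le\rho_\Delta\le\rho_1$.

### 4.2 The Three-Halves Law

Throughout the paper $k=n-1$, and
$$\kappa_k=1+\frac{2\sqrt k+8}{k-1},\qquad \psi(r)=\max_{0\le x\le r}\,2(r-x)\sqrt{\frac{x}{1-x}},$$
$$\phi(r)=\frac{2\sqrt{r(1-r)}-(1-2r)\arccos(1-2r)}{\pi}.$$
Note that $\kappa_k<12$ for $k\ge2$ and $\kappa_k\to1$. Taking $x=r/3$ gives $\psi(r)\ge\frac4{3\sqrt3}r^{3/2}$.

**Theorem 4.3.** *For all $3\le n\le N$,*
$$\frac{\psi(k/N)}{\kappa_k}\le\rho(N,n)\le\sqrt2\Big(\frac{k}{N-1}\Big)^{3/2}.$$
*In particular, $\rho(N,n)=\Theta((n/N)^{3/2})$.*

*Proof.* See Appendix C.

At a fixed coarsening ratio the bounds are much closer.

**Theorem 4.4.** *Fix $r\in(0,1)$ and let $n=\lfloor rN\rfloor$. As $N\to\infty$,*
$$\psi(r)-o(1)\le\rho(N,n)\le\rho_1(N,n)\le\phi(r)+o(1).$$
*Moreover, $\phi(r)\le\frac{2\sqrt3}{\pi}\psi(r)<1.103\,\psi(r)$.*

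*Proof.* See Appendix D.

### 4.3 The Sharp Constant

For comparable degrees and small $r$, the upper bound is the correct one.

**Theorem 4.5.** *For every $\Delta\ge1$,*
$$\lim_{r\to0}\ \liminf_{N\to\infty}\frac{\rho_\Delta(N,\lfloor rN\rfloor)}{r^{3/2}}=\lim_{r\to0}\ \limsup_{N\to\infty}\frac{\rho_\Delta(N,\lfloor rN\rfloor)}{r^{3/2}}=\frac8{3\pi}.$$

*Proof.* See Appendix E.

The graphs behind these upper bounds are dense and weighted, and they have loops. The exponent, however, is already forced by almost every simple graph.

**Proposition 4.6.** *Fix $r\in(0,1)$. With probability tending to one, every coarsening of the random graph $\mathcal G=G(N,1/2)$ to $\lfloor rN\rfloor$ nodes satisfies $E(\mathcal G_c)\le(\frac{3\pi}8+o(1))\,r^{3/2}E(\mathcal G)$.*

*Proof.* See Appendix F.

## 5 ALGORITHMS

We give two algorithms. The first applies to every graph. It keeps $k$ nodes as singletons and merges the rest. The second builds $k$ small supernodes and attains the sharp constant.

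Assume $B\neq0$, and write $B=\sum_i\beta_i\zeta_i\zeta_i^\top$ with orthonormal $\zeta_i$ and $|\beta_1|\ge\dots\ge|\beta_N|$. Both algorithms *trim* a node set $S$ as follows:

- While $|S|>k$, remove a node with the smallest diagonal entry in $|B_S|$.
- While $|S|<k$, add any node.
- Output the coarsening whose parts are $\mathcal V\setminus S$ and the singletons of $S$.

### 5.1 Resolvent Graph Coarsening

The algorithm visits each node once and either keeps or discards it. It maintains a complex matrix $R$ whose imaginary part eventually certifies that $\|B_S\|_*$ is large.

Choose weights $x_i\in[0,1)$ with sum $\bar x<k$, and put
$$t=\frac{k-\bar x}{N-\bar x}\in(0,1),\qquad V=2t\sum_i|\beta_i|\sqrt{x_i(1-x_i)},\qquad \omega=\frac{\kappa_k-1}{8k}.$$
Decisions are guided by
$$\Gamma_j(R)=\sum_{l>j}\big(1-(1-t)\operatorname{Re}R_{ll}\big),$$
$$\Psi_j(R,\mu)=-2t\operatorname{tr}(B\operatorname{Im}R)-\frac V{\kappa_k}\Big(1+\omega\big(\mu^2+4\Gamma_j(R)\big)\Big).$$

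> **Algorithm 1: Resolvent Graph Coarsening**
>
> 1. Set $Y=\sum_i\operatorname{sgn}(\beta_i)\sqrt{x_i/(1-x_i)}\,\zeta_i\zeta_i^\top$, with $\operatorname{sgn}0=1$.
> 2. Set $R\gets(I+\mathrm iY)^{-1}$, $\mu\gets2\sqrt k$ and $S\gets\emptyset$.
> 3. For $j=1,\dots,N$:
>    - Let $v$ be column $j$ of $R$. Set $\gamma=1/v_j$ and $\theta=1-(1-t)/\operatorname{Re}\gamma$.
>    - Set $b=1-\frac{1-t}{\theta}\operatorname{Re}\big(\gamma\sum_{l>j}v_l^2\big)$.
>    - For $\xi\in\{0,1\}$, set $R^\xi=R+(\xi/\theta-1)\gamma vv^\top$ and $\mu^\xi=\mu+(\xi-\theta)b$.
>    - Replace $(R,\mu)$ by the pair $(R^\xi,\mu^\xi)$ with the larger $\Psi_j$. If $\xi=1$, add $j$ to $S$.
> 4. Trim $S$ and return the result.

**Analysis.** The guarantee adapts to the spectrum through the weights.

**Theorem 5.1.** *For $3\le n\le N$, Algorithm 1 finds a set $S$ of $k$ nodes with*
$$E(\mathcal G_c)\ge\|B_S\|_*\ge V/\kappa_k.$$
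*The best constant weights give $V=\psi(k/N)\|B\|_*$. The bound on $\|B_S\|_*$ holds for every real symmetric matrix $B$.*

*Proof.* See Appendix B.

Applied to an adjacency matrix, the theorem gives an induced subgraph on $k$ nodes with at least a fraction $\psi(k/N)/\kappa_k$ of the ordinary graph energy.

**Time complexity.** We count an eigendecomposition as $O(N^3)$ operations. Steps 1–3 then cost $O(N^3)$, and trimming needs one more eigendecomposition per removed node.

### 5.2 Balanced Graph Coarsening

A single node may interact with only part of the current coarse spectrum. A union of several nodes can be made to interact with all of it.

Let $\mathcal U$ be the set of nodes not yet used. We call $T\subseteq\mathcal U$ *balanced* for a positive semidefinite matrix $Q$ if
$$c_T^\top Qc_T\ge(1-2\epsilon)\bar Q-\epsilon,\qquad\text{where }\ \bar Q=\operatorname{tr}(Q_{\mathcal U})/|\mathcal U|.$$

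> **Algorithm 2: Balanced Graph Coarsening** (size $n=\lfloor rN\rfloor$; parameters $\alpha,\delta,\epsilon,m$)
>
> 1. Set $q=\lceil\alpha^2N\rceil$. If $\sum_{i\le q}|\beta_i|>3\alpha\|B\|_*$, return the output of Algorithm 1 with $x_i=k/(2q)$ for $i\le q$ and $x_i=0$ otherwise.
> 2. Rescale $B$ so that $H=\sum_{i>q}\beta_i^2\zeta_i\zeta_i^\top$ has trace $N$. Set $h=36/\alpha^2$.
> 3. For $j=1,\dots,k$:
>    - Let $C$ have rows $c_{T_1}^\top,\dots,c_{T_{j-1}}^\top$, and let $P$ be the coordinate projection onto $\mathcal U$.
>    - Set $X=CBC^\top/\sqrt r$ and $K_u=(u^2I+X^2)^{-1}$.
>    - For each grid point $u=\delta(1+\epsilon)^l\le1/\delta$, $l=0,1,\dots$, set $Q_u=r^{-1}\min(PBC^\top K_uCBP,\,u^{-2})$.
>    - Choose a set $T_j\subseteq\mathcal U$ of $m$ nodes that is balanced for $H$, for $h^2I-HC^\top CH$, and for every $Q_u$.
> 4. Set $J=T_1\cup\dots\cup T_k$. Return the better of two coarsenings: the one with parts $T_1,\dots,T_k,\mathcal V\setminus J$, and the one obtained by trimming $J$.

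**Analysis.** Balanced sets give the coarse graph at least the energy of a semicircular spectrum, up to a small error.

**Theorem 5.2.** *Let $\Delta\ge1$ and $\eta\in(0,1)$. There are parameters $\alpha,\delta,\epsilon,m$ and $r_0>0$ with the following property. For each $r\in(0,r_0)$, all sufficiently large $N$, and every graph of degree ratio at most $\Delta$, Algorithm 2 returns a coarsening with*
$$E(\mathcal G_c)\ge\Big(\frac8{3\pi}-\eta\Big)r^{3/2}E(\mathcal G).$$

*Proof.* See Appendix E.

**Time complexity.** Lemma E.1 finds each $T_j$ by sampling, with success probability at least $1/2$ per trial. For fixed $\Delta$ and $\eta$, the expected cost is $O(N^4)$.

## 6 NUMERICAL COMPARISON

Table 1 evaluates the asymptotic formulas and involves no experiments. The ratio $1/5$ is the one used in the classification experiments of Jin et al.

**Table 1:** Bounds on the guaranteed retention, in percent.

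| Ratio $r$ | 1/100 | 1/10 | 1/5 | 1/2 | 4/5 |
|---|---|---|---|---|---|
| Averaging bound $r^2$ | 0.010 | 1.00 | 4.00 | 25.0 | 64.0 |
| Lower bound $\psi(r)$ | 0.077 | 2.48 | 7.13 | 30.0 | 66.0 |
| Upper bound $\phi(r)$ | 0.085 | 2.71 | 7.75 | 31.8 | 67.8 |

## 7 CONCLUSION

The fraction of the spectrum that coarsening can always retain follows a three-halves power law. At every fixed ratio, a deterministic algorithm comes asymptotically within $10.3\%$ of the best possible worst-case guarantee. For bounded degree ratio and $r\to0$, a second algorithm closes the gap. We have not closed it at fixed $r$ or for unrestricted degrees, and we conjecture that $\rho(N,\lfloor rN\rfloor)\to\phi(r)$ for every $r$.

## References

- Batson, J., Spielman, D., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57.
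- Cavers, M., Fallat, S., and Kirkland, S. (2010). On the normalized Laplacian energy and general Randić index $R_{-1}$ of graphs. *Linear Algebra Appl.* 433.
- Chen, Y., Yao, R., Yang, Y., and Chen, J. (2023). A Gromov–Wasserstein geometric view of spectrum-preserving graph coarsening. *ICML*.
- Collins, B. (2005). Product of random projections, Jacobi ensembles and universality problems arising from free probability. *Probab. Theory Related Fields* 133.
- Espinal, C. and Rada, J. (2024). Graph energy change due to vertex deletion. *MATCH Commun. Math. Comput. Chem.* 92.
- Jin, Y., Loukas, A., and JaJa, J. (2020). Graph coarsening with preserved spectral properties. *AISTATS*. arXiv:1802.04447.
- Kumar, R. and Sharma, P. (2026). Local energy and vertex deletion for $A_\alpha$-matrices. arXiv:2610.24517.
- Loukas, A. (2019). Graph reduction with spectral and cut guarantees. *JMLR* 20.
- Loukas, A. and Vandergheynst, P. (2018). Spectrally approximating large graphs with smaller graphs. *ICML*.
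- Marcus, A., Spielman, D., and Srivastava, N. (2015). Interlacing families II. *Ann. of Math.* 182.
- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Poulson, J. (2020). High-performance sampling of generic determinantal point processes. *Phil. Trans. R. Soc. A* 378.
- Ravichandran, M. (2016). Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187.
- Rotfel'd, S. (1969). The singular numbers of the sum of completely continuous operators. *Topics in Mathematical Physics* 3.
- Soven, P. (1967). Coherent-potential model of substitutional disordered alloys. *Phys. Rev.* 156.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- Wachter, K. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8.
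- Ye, L. (2026). On the energy of a graph and its vertex-deleted subgraphs. *MATCH Commun. Math. Comput. Chem.* 96.

# Supplementary Material

## A Proof of Property 4.1

Put $\nu=1-\lambda$, $\nu_c=1-\lambda_c$ and $\nu_l=1-\lambda_l$, where $\lambda_c$ is the coarse spectrum. Since $A_c=CAC^\top$, interlacing gives $\nu(i)\ge\nu_c(i)\ge\nu(i+N-n)$.

If $\nu_l(i)>0$, then $\nu_l(i)=\nu_c(i)\le\nu(i)$. If $\nu_l(i)<0$, then $\nu_l(i)=\nu_c(i-N+n)\ge\nu(i)$. So $\nu_l(i)$ always lies between $0$ and $\nu(i)$, and
$$|\nu(i)-\nu_l(i)|=|\nu(i)|-|\nu_l(i)|.$$
Summing gives $SD_{\rm full}=\|A\|_*-\|A_c\|_*=\|B\|_*-\|B_c\|_*$. ∎

## B Proof of Theorem 5.1

For a real symmetric $X$ and $u>0$, let
$$F_X(u)=\log|\det(I+\mathrm iX/u)|=\tfrac12\operatorname{tr}\log(I+X^2/u^2)\ge0.$$
The identity $\int_0^\infty\log(1+y^2/u^2)\,du=\pi|y|$ gives Coulson's formula
$$\|X\|_*=\frac2\pi\int_0^\infty F_X(u)\,du.\tag{1}$$

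The next lemma is the counterpart, for matrices with arbitrary diagonal, of the deletion bounds of Espinal and Rada (2024) and Ye (2026).

**Lemma B.1.** *If $|S|\ge k$, trimming retains at least a fraction $\frac{k(k-1)}{|S|(|S|-1)}$ of $\|B_S\|_*$. If $|S|\le k$, it does not decrease $\|B_S\|_*$.*

*Proof.* Let $X'$ be $X$ without row and column $j$. By Cramer's rule and Jensen's inequality,
$$F_{X'}(u)-F_X(u)=\log\big|(I+\mathrm iX/u)^{-1}_{jj}\big|\ge\log\big[(I+X^2/u^2)^{-1}_{jj}\big]\ge-\big[\log(I+X^2/u^2)\big]_{jj}.$$
Integrating gives $\|X'\|_*\ge\|X\|_*-2|X|_{jj}$. A removal from a set of size $s$ therefore retains at least a fraction $1-2/s$, and the product of these factors telescopes. Enlarging a principal submatrix cannot decrease its nuclear norm. ∎

We now prove the theorem by the method of conditional expectations.

**The invariant.** We claim that after step $j$, the matrix $R$ is $(M+\mathrm iY')^{-1}$ on the index set $S\cup\{j+1,\dots,N\}$, padded with zeros. Here $Y'$ is real symmetric, and $M$ is diagonal with entries $t$ on $S$ and $1$ elsewhere. This holds for $j=0$.

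Suppose it holds before step $j$. Multiply $(M+\mathrm iY')v=e_j$ by $v^*$ and take real parts:
$$\operatorname{Re}v_j=v^*Mv\ge\sum_{l\ge j}|v_l|^2.\tag{2}$$
Since $v^*Mv>0$, we have $v_j\ne0$ and $\operatorname{Re}\gamma=\operatorname{Re}v_j/|v_j|^2\ge1$. Hence $t\le\theta<1$.

The matrix $R^0=R-vv^\top/v_j$ is the padded inverse after index $j$ is deleted. By the Sherman–Morrison formula, $R^1$ is the padded inverse of
$$M+\mathrm iY'-(1-\theta)\gamma\,e_je_j^\top.$$
The $(j,j)$ entry of this matrix has real part $1-(1-\theta)\operatorname{Re}\gamma=t$. The change in its imaginary part is a real diagonal shift of $Y'$. So both choices preserve the invariant.

**Estimates for one step.** By (2),
$$|\gamma|\sum_{l>j}|v_l|^2\le\frac{\operatorname{Re}\gamma-1}{|\gamma|}\le1-\frac1{\operatorname{Re}\gamma}\le\theta,$$
and therefore $|b|\le2$. Put $\bar\theta=1-(1-t)\operatorname{Re}v_j$. Since $1/\operatorname{Re}\gamma\ge\operatorname{Re}v_j$, we have $\bar\theta\ge\theta$. The definition of $b$ gives
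$$\Gamma_j(R^\xi)=\Gamma_{j-1}(R)-\bar\theta+(\xi-\theta)(b-1).\tag{3}$$

**The potential stays nonnegative.** Initially $R=(I-\mathrm iY)(I+Y^2)^{-1}$. Thus
$$-2t\operatorname{tr}(B\operatorname{Im}R)=V,\qquad\Gamma_0(R)=N-(1-t)(N-\bar x)=k.$$
Since $\mu^2=4k$, we get $\Psi_0=0$.

If $\xi$ is a Bernoulli variable of mean $\theta$, then
$$\mathbb ER^\xi=R,\qquad\mathbb E(\mu^\xi)^2\le\mu^2+4\theta,\qquad\mathbb E\,\Gamma_j(R^\xi)\le\Gamma_{j-1}(R)-\theta.$$
Hence $\mathbb E\Psi_j(R^\xi,\mu^\xi)\ge\Psi_{j-1}(R,\mu)$. The algorithm takes the better choice, so $\Psi_N\ge0$.

At the end of the loop, $-2t\operatorname{Im}R=2tY'(t^2I+Y'^2)^{-1}$. This matrix is supported on $S\times S$ and has operator norm at most $1$. Consequently
$$\|B_S\|_*\ge-2t\operatorname{tr}(B\operatorname{Im}R)\ge\frac V{\kappa_k}(1+\omega\mu^2).\tag{4}$$

**The size of $S$.** By (3), the quantity $|S|+\Gamma_j(R)-\mu$ changes by $\theta-\bar\theta\le0$ in each step. At the end, therefore, $\mu\ge a+2\sqrt k$, where $a=|S|-k$.

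If $a\le0$, then (4) and Lemma B.1 give the bound. If $a>0$, then $\mu^2\ge\max(a^2,8a\sqrt k)$. Since $\omega=\frac{\sqrt k/4+1}{k(k-1)}$,
$$1+\omega\mu^2\ge1+\frac{2ka+a^2}{k(k-1)}\ge\frac{|S|(|S|-1)}{k(k-1)}.$$
Again (4) and Lemma B.1 give $\|B_S\|_*\ge V/\kappa_k$ after trimming. The trimmed $B_S$ is a principal submatrix of $B_c$, so $E(\mathcal G_c)\ge\|B_S\|_*$.

Finally, constant weights $x_i=x$ give $V=2(k/N-x)\sqrt{x/(1-x)}\,\|B\|_*$. Maximizing over $x$ yields $\psi(k/N)\|B\|_*$. ∎

## C Proof of Theorem 4.3

The lower bound is Theorem 5.1. For the upper bound, let $U$ be the Hartley matrix of order $N-1$:
$$U_{ab}=\frac1{\sqrt{N-1}}\Big(\cos\frac{2\pi ab}{N-1}+\sin\frac{2\pi ab}{N-1}\Big).$$
It is symmetric and orthogonal, and its entries have modulus at most $\sqrt{2/(N-1)}$.

Let $z$ be the unit vector proportional to $(1,\delta,\dots,\delta^{N-1})$. Define
$$B_\delta=(I-zz^\top)(0\oplus U)(I-zz^\top),\qquad W=\operatorname{diag}(z)(zz^\top+\epsilon B_\delta)\operatorname{diag}(z),$$
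where $\epsilon=\epsilon(\delta)>0$ is small enough that $W$ has positive entries. This graph has $d(i)=z_i^2$ and $B=\epsilon B_\delta$. The factor $\epsilon$ cancels in the retained fraction.

As $\delta\to0$, we have $B_\delta\to0\oplus U$, so $\|B_\delta\|_*\to N-1$. Also $c_T\to e_{\min T}$ for every $T$. For each of the finitely many partitions into $n$ parts, $CB_\delta C^\top$ thus tends to $0\oplus U_S$, up to ordering, for some $S$ of size $k$. The bound
$$\|U_S\|_*\le\sqrt k\,\|U_S\|_F\le\sqrt{2k^3/(N-1)}$$
completes the proof. ∎

## D Proof of Theorem 4.4

The lower bound follows from Theorem 4.3 and the continuity of $\psi$.

### D.1 The upper bound

Let $O$ be Haar distributed in $SO(p)$. Let $\Lambda$ be diagonal with $\lceil p/2\rceil$ entries $1$ and all others $-1$, and put $U=O\Lambda O^\top$. We use two published facts.

1. (Wachter, 1980; Collins, 2005.) Compress $U$ to a fixed subspace of dimension $(r+o(1))p$. The expected spectral distribution converges weakly to the law with density
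$$\frac{\sqrt{4r(1-r)-y^2}}{2\pi r(1-y^2)},\qquad |y|\le2\sqrt{r(1-r)},$$
and an atom of mass $\max(0,1-\frac1{2r})$ at each of $\pm1$.

2. (Meckes, 2019, Theorem 5.17.) If $f$ is $L$-Lipschitz on $SO(p)$ in the Frobenius norm, then $\Pr(f\ge\mathbb Ef+s)\le\exp(-(p-2)s^2/(24L^2))$.

Take $p=N-1$, let $U$ act on $\mathbf 1^\perp$, and set $U\mathbf 1=0$. The matrix $W=(\mathbf 1\mathbf 1^\top+U)/N$ is nonnegative with all degrees $1$, and $B=U/N$.

For a partition into $n$ parts, let $P$ project onto the zero-sum vectors that are constant on each part. The retained fraction is $\|PUP\|_*/p$. Since $P$ has rank $k$, the distribution of this fraction is the same for every partition.

Put $a=2\sqrt{r(1-r)}$ and $b=|1-2r|$, so that $a^2+b^2=1$. By the first fact, the mean fraction tends to
$$\frac1\pi\int_0^a\frac{y\sqrt{a^2-y^2}}{1-y^2}\,dy+(2r-1)_+=\frac{a-b\arccos b}{\pi}+(2r-1)_+=\phi(r).$$
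The integral is evaluated by substituting $w=\sqrt{a^2-y^2}$.

The map $O\mapsto\|PUP\|_*$ is $2\sqrt N$-Lipschitz. By the second fact, it exceeds its mean by $N^{3/4}$ with probability $e^{-\Omega(N^{3/2})}$. There are at most $N^N$ partitions. So for some $O$, every partition retains at most $\phi(r)+o(1)$.

### D.2 Comparing the bounds

The maximizer $x$ in the definition of $\psi$ satisfies $r=3x-2x^2$. With $y=\sqrt{x/(1-x)}$,
$$r=\frac{y^2(3+y^2)}{(1+y^2)^2},\qquad\psi'(r)=2y,\qquad\phi'(r)=\frac4\pi\arcsin\sqrt r.\tag{5}$$
Both functions vanish at $0$, so it suffices to show that $\arcsin\sqrt r\le\sqrt3\,y$. There are three cases.

- If $y^2\le2/3$, then $(1-y^2/2)(1+y^2)\ge1+y^2/6$. Hence $\sin^2(\sqrt3y)\ge3y^2(1-y^2/2)^2\ge r$.
- If $2/3\le y^2\le\pi^2/12$, then $1-r=(1-y^2)/(1+y^2)^2>0.05$. Hence $r<0.95<\sin^2\sqrt2\le\sin^2(\sqrt3y)$.
- If $y^2\ge\pi^2/12$, then $\sqrt3y\ge\pi/2$. ∎

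## E Proof of Theorems 5.2 and 4.5

By (5), $\phi(r)\sim\frac8{3\pi}r^{3/2}$ as $r\to0$. Theorem 4.5 thus follows from Theorems 4.4 and 5.2. We prove the latter.

### E.1 Balanced sets exist

The following lemma is a one-sided form of Maurey's sampling argument. It is essential that $m$ does not depend on the norm bound.

**Lemma E.1.** *Let $\epsilon\in(0,1/2)$ and $m=\lceil4\Delta^2L^3/\epsilon^4\rceil$. Suppose that the degree ratio is at most $\Delta$, and that $Q_1,\dots,Q_L$ are positive semidefinite with norms at most $\Lambda$. If $|\mathcal U|$ is large enough in terms of $\Delta,L,\epsilon,\Lambda$, then some $m$-element subset of $\mathcal U$ is balanced for all $Q_l$.*

*Proof.* Discard the matrices with $\bar Q_l\le\epsilon$, since every set is balanced for them. Scale the degrees into $[1,\Delta]$. For $i\in\mathcal U$, put
$$w_i=1+\frac\epsilon L\sum_l\frac{Q_l(i,i)}{\bar Q_l},\qquad f_l(i)=\min\Big(\frac{Q_l(i,i)}{\bar Q_l},\frac L\epsilon\Big).$$
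Then $\sum_iw_i\le(1+\epsilon)|\mathcal U|$ and $w_if_l(i)\ge Q_l(i,i)/\bar Q_l$.

Draw $i_1,\dots,i_m$ independently, with probabilities proportional to $w_i/d(i)$. For one draw,
$$\frac{\mathbb E[d(i)f_l(i)]}{\mathbb E[d(i)]}=\frac{\sum_iw_if_l(i)}{\sum_iw_i}\ge1-\epsilon.$$
So $d(i)(f_l(i)-1+2\epsilon)$ has mean at least $\epsilon$ and modulus at most $\Delta L/\epsilon$. By Chebyshev's inequality and a union bound, with probability at least $3/4$,
$$\frac{\sum_ad(i_a)Q_l(i_a,i_a)}{\sum_ad(i_a)}\ge(1-2\epsilon)\bar Q_l\quad\text{for all }l.$$
When the draws are distinct, the left side is the diagonal part of $c_T^\top Q_lc_T$ for $T=\{i_1,\dots,i_m\}$.

Each node has probability at most $\Delta(1+\Lambda)/|\mathcal U|$. Hence, for $a\ne b$,
$$\mathbb E\,Q_l(i_a,i_b)^2\le\Delta^2(1+\Lambda)^2\Lambda^2/|\mathcal U|.$$
As $|\mathcal U|\to\infty$, with probability tending to one the draws are distinct and each off-diagonal part has modulus below $\epsilon$. So $T$ is balanced for all $Q_l$ with probability at least $1/2$. ∎

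### E.2 Parameters and two easy cases

We choose the parameters in this order:

1. Set $\alpha=\eta/10$.
2. Choose $\delta$ small in terms of $\eta$.
3. Choose $\epsilon$ small in terms of $\eta$ and $\delta$.
4. Take $m$ from Lemma E.1, with $L$ equal to the number of grid points plus two.
5. Require $r\le\alpha^2$ and $5m^2\sqrt r\le\epsilon$.
6. Take $N$ large.

Constants in $O(\cdot)$ below depend only on $\alpha$ and $\delta$.

If the algorithm stops in Step 1, Theorem 5.1 gives
$$E(\mathcal G_c)\ge\frac{k}{2\kappa_kN}\sqrt{\frac kq}\sum_{i\le q}|\beta_i|\ge\Big(\frac32-o(1)\Big)r^{3/2}\|B\|_*,$$
which suffices.

Otherwise, after rescaling, Cauchy–Schwarz gives $\sum_{i>q}|\beta_i|\le N$. Therefore
$$\|B\|_*\le\frac N{1-3\alpha}\le2N,\qquad 0\preceq H\preceq B^2,\qquad\|H\|\le\beta_q^2\le(6\alpha N/q)^2\le h.\tag{6}$$
The matrices to be balanced in Step 3 are thus positive semidefinite, with norms bounded independently of $N$. At most $mk\le\epsilon N$ nodes are ever used, so Lemma E.1 supplies every $T_j$.

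If $\|B_J\|_*>4m^2r^{3/2}N$, then by Lemma B.1 trimming $J$ retains at least $\|B_J\|_*/(2m^2)\ge r^{3/2}\|B\|_*$. This also suffices. We may therefore assume
$$\|B_J\|_*\le4m^2r^{3/2}N\le\epsilon n.\tag{7}$$

### E.3 The gain from one supernode

Consider step $j$, with $C$, $P$ and $K_u$ as in the algorithm, and put $c=c_{T_j}$. We have $\bar H\ge1-h\epsilon$ and $\operatorname{tr}(HC^\top CH)\le h^2n$. The first two balance conditions give
$$c^\top Hc\ge1-O(\epsilon),\qquad\|CHc\|^2=O(\epsilon).$$
The same bounds held at all earlier steps. So $CHC^\top$ has diagonal entries at least $1-O(\epsilon)$. Its off-diagonal part has squared Frobenius norm $O(\epsilon n)$, and hence nuclear norm $O(\sqrt\epsilon\,n)$. It follows that
$$\operatorname{tr}\min(CHC^\top,1)\ge j-1-O(\sqrt\epsilon\,n).$$

Put $\Sigma=CBPBC^\top$ and $Z=CB(I-P)$. Then $CHC^\top\preceq CB^2C^\top=\Sigma+ZZ^\top$. Both $C$ and $I-P$ are supported on $J$, so (7) gives
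$$\operatorname{tr}\min(ZZ^\top,1)\le\|Z\|_*\le\epsilon n.$$
On positive semidefinite matrices, $\operatorname{tr}\min(\cdot,1)$ is monotone. It is also subadditive, as is $\operatorname{tr}f(\cdot)$ for every nonnegative concave $f$ with $f(0)=0$ (Rotfel'd, 1969). Hence
$$\operatorname{tr}\big(I-\min(\Sigma,1)\big)=O(\sqrt\epsilon\,n).$$

The matrices $PBC^\top K_uCBP$ and $K_u^{1/2}\Sigma K_u^{1/2}$ have the same nonzero eigenvalues. Since $K_u\preceq u^{-2}I$,
$$r\operatorname{tr}Q_u=\operatorname{tr}\min(K_u^{1/2}\Sigma K_u^{1/2},u^{-2})\ge\operatorname{tr}\big(K_u\min(\Sigma,1)\big)\ge\operatorname{tr}K_u-O(\sqrt\epsilon\,n).$$
Let $a=CBc/\sqrt r$. Balance for $Q_u$ now gives
$$a^\top K_ua\ge c^\top Q_uc\ge\tfrac1n\operatorname{tr}K_u-O(\sqrt\epsilon).$$
Changing $u$ by a factor of at most $1+\epsilon$ changes $K_u$ by a factor of at most $(1+\epsilon)^2$ in the semidefinite order. So the inequality between the outer terms holds for all $u\in[\delta,1/\delta]$.

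Write $X_j$ for the matrix $X$ after $j$ supernodes have been chosen, with $F_j=F_{X_j}$ and $K_{j,u}=(u^2I+X_j^2)^{-1}$. The matrix $X_j$ is $X_{j-1}$ bordered by $a$. By the Schur complement formula, the ratio $\det(I+\mathrm iX_j/u)/\det(I+\mathrm iX_{j-1}/u)$ has real part $1+a^\top K_{j-1,u}a$. Therefore
$$F_j(u)-F_{j-1}(u)\ge\log\Big(1+\tfrac1n\operatorname{tr}K_{j-1,u}\Big)-O(\sqrt\epsilon),\qquad u\in[\delta,1/\delta].\tag{8}$$

### E.4 Comparison with the semicircle law

For $s\in[0,1]$ and $u>0$, let $g=g(s,u)\in(0,1]$ solve $1/g=1+sg/u^2$. Define
$$\Phi(s,u)=s\Big(-\log g-\frac{1-g}2\Big).$$
Differentiating with the help of $s/u^2=(1-g)/g^2$ gives
$$\partial_s\Phi=-\log g=\log(1+sg/u^2),\qquad u\,\partial_u\Phi=-s(1-g).$$
In particular, $\Phi$ is convex in $s$ and $0\le\Phi\le u^{-2}$. At $s=1$ we have $u=g/\sqrt{1-g}$, so integration by parts yields
$$\int_0^\infty\Phi(1,u)\,du=\int_0^\infty(1-g)\,du=\int_0^1\frac{g\,dg}{\sqrt{1-g}}=\frac43.\tag{9}$$

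We compare $F_j$ with $\Phi$ by a minimum principle. Let
$$\Omega_j=\min_{\delta\le u\le1/\delta}\big(F_j(u)-n\Phi(j/n,u)\big),$$
so that $\Omega_0=0$. For $j\ge1$, let $u$ attain the minimum and put $s=j/n$.

If $u=1/\delta$, then $\Omega_j\ge-n\delta^2$, because $F_j\ge0$.

Otherwise the derivative at $u$ is nonnegative. Since $uF_j'(u)=u^2\operatorname{tr}K_{j,u}-j$, this means
$$\tfrac1n\operatorname{tr}K_{j,u}\ge sg/u^2.$$
By interlacing, the eigenvalue counting functions of $X_j$ and $X_{j-1}$ differ by at most one. The function $y\mapsto(u^2+y^2)^{-1}$ vanishes at infinity and has total variation $2/u^2$, so $\operatorname{tr}K_{j-1,u}\ge\operatorname{tr}K_{j,u}-2/u^2$. For large $N$, inequality (8) and convexity now give
$$F_j(u)-F_{j-1}(u)\ge\partial_s\Phi(s,u)-O(\sqrt\epsilon)\ge n\Phi(s,u)-n\Phi(s-\tfrac1n,u)-O(\sqrt\epsilon).$$
Thus $\Omega_j\ge\Omega_{j-1}-O(\sqrt\epsilon)$ in this case.

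By induction, $\Omega_k\ge-n(\delta^2+O(\sqrt\epsilon))$. Using (1), (9) and the order in which the parameters were chosen,
$$\frac{\|X_k\|_*}n\ge\frac2\pi\int_\delta^{1/\delta}\Phi(k/n,u)\,du-\delta-O(\sqrt\epsilon)\ge\frac8{3\pi}-\frac\eta2.$$

For the partition $T_1,\dots,T_k,\mathcal V\setminus J$, the matrix $\sqrt r\,X_k$ is a principal submatrix of the rescaled $B_c$. By (6), for large $N$ the retained fraction is at least
$$(1-3\alpha)\sqrt r\,\frac nN\Big(\frac8{3\pi}-\frac\eta2\Big)\ge\Big(\frac8{3\pi}-\eta\Big)r^{3/2}.\qquad∎$$

## F Proof of Proposition 4.6

Write $2W=\mathbf 1\mathbf 1^\top-I+\Xi$, where $\Xi$ is symmetric with zero diagonal and independent signs above it. With probability tending to one, all degrees are $(1+o(1))N/2$.

For a partition, let $C_0$ have the unit-length indicator vectors of its parts as rows. Since $\|\mathbf 1\mathbf 1^\top-I\|_*\le2N$, we have, uniformly over partitions,
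$$E(\mathcal G_c)=(1+o(1))\,\|C_0\Xi C_0^\top\|_*/N+O(1).$$
For the partition into singletons, Wigner's semicircle law then gives $E(\mathcal G)\ge(\frac8{3\pi}-o(1))\sqrt N$.

For a partition into $n$ parts, $f=\|C_0\Xi C_0^\top\|_F$ is a convex $\sqrt2$-Lipschitz function of the signs, and $\mathbb Ef^2\le n^2+n$. Such a function exceeds its mean by $s$ with probability $O(e^{-cs^2})$, for an absolute constant $c>0$ (Talagrand, 1995). A union bound over at most $N^N$ partitions gives $f\le n+O(\sqrt{N\log N})$ for all of them, with probability tending to one. Hence
$$E(\mathcal G_c)\le(1+o(1))\sqrt n\,f/N+O(1)\le(1+o(1))\,r^{3/2}\sqrt N.$$
Dividing by the lower bound on $E(\mathcal G)$ proves the proposition. ∎
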